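\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp condition on the modulus of continuity for the uniqueness of viscosity solutions to HJB equations of fully coupled FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We consider the Hamilton-Jacobi-Bellman (HJB) equation, combined with an algebraic equation, which is associated with a controlled fully coupled forward-backward stochastic differential equation with scalar backward component. The data are only assumed to be continuous, and Lipschitz in $(x,y,z)$. There is no smallness, monotonicity or nondegeneracy condition. Let $L_3\ge0$ be the Lipschitz constant of the diffusion coefficient $\sigma$ in $z$, and let $\omega$ be a concave modulus. We prove that every such equation has at most one viscosity solution with modulus $\omega$ in $x$ if and only if
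\[
\int_0^1\Big(\frac{r^2}{\omega(r)^2}-L_3^2\Big)^+\frac{dr}{r}=\infty .
\]
For equations in which $\sigma$ is independent of $y$ and $z$, the exact condition is $\int_0^1dr/\omega(r)=\infty$. Under these conditions, comparison holds between semicontinuous sub- and supersolutions of linear growth, with slope less than $1/L_3$, as soon as one of them has modulus $\omega$. When the integral converges, we construct a one-dimensional uncontrolled equation with two solutions of modulus $\omega$.

\section{Introduction}

The dynamic programming method describes the value function of a stochastic control problem as a viscosity solution to an HJB equation. This description is complete only when one knows a class of functions in which the equation has no other solution. The purpose of this paper is to find all such classes, among those defined by a concave modulus of continuity, for the equation
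\begin{equation}\label{hjb}
\left\{\begin{array}{l}
\partial_tW(t,x)+\inf\limits_{u\in U}H(t,x,W(t,x),DW(t,x),D^2W(t,x),u)=0,\\
W(T,x)=\phi(x).
\end{array}\right.
\end{equation}
Here
\begin{equation}\label{ham}
\begin{array}{l}
H(t,x,v,p,A,u)=\big\{\frac12\mathrm{tr}[\sigma\sigma^\intercal A]+p^\intercal b+g\big\}(t,x,v,V,u),\\[2pt]
V=p^\intercal\sigma(t,x,v,V,u),
\end{array}
\end{equation}
so the Hamiltonian involves the solution $V$ of an algebraic equation.

The control problem behind (\ref{hjb}) is to minimize $Y_t$ subject to the fully coupled forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{fbsde}
\left\{\begin{array}{l}
dX_s=b(s,X_s,Y_s,Z_s,u_s)ds+\sigma(s,X_s,Y_s,Z_s,u_s)dB_s,\\
dY_s=-g(s,X_s,Y_s,Z_s,u_s)ds+Z_sdB_s,\qquad X_t=x,\quad Y_T=\phi(X_T).
\end{array}\right.
\end{equation}
The algebraic equation comes from the four step scheme of Ma, Protter and Yong \cite{MPY}. When $b$ and $\sigma$ do not involve $(y,z)$, the value function solves (\ref{hjb}) by Peng \cite{P92}, and uniqueness follows by the method of Barles, Buckdahn and Pardoux \cite{BBP}. For coupled systems, the well-posedness of (\ref{hjb}) is a problem raised by Peng \cite{P99} in the uncontrolled case. Viscosity solutions were constructed under smallness or monotonicity conditions by Pardoux and Tang \cite{PT}, Wu and Yu \cite{WY}, and Li and Wei \cite{LW}.

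The work closest to ours is that of Hu, Ji and Xue \cite{HJX}. They prove uniqueness among solutions that are Lipschitz in $x$ when $\sigma$ is independent of $y$ and $z$. Their other results need weak coupling or monotonicity. If $\sigma$ is independent of $z$, the value function lies below every Lipschitz solution. If $\sigma$ depends on $z$ with Lipschitz constant $L_3$, it lies below every Lipschitz solution $\tilde W$ with a Lipschitz gradient and $L_3\|D\tilde W\|_\infty<1$. Equality is obtained when there is no control, or when $\tilde W$ is a classical solution and some further bounds hold.

Without weak coupling or monotonicity, a solution may lose its Lipschitz continuity, or its slope may reach $1/L_3$, while it remains a continuous solution. These are also the two ways in which a Lipschitz decoupling field breaks down (see \cite{FI,MWZZ}). We determine how far uniqueness survives such a loss of regularity, assuming only that the data are continuous, and Lipschitz in $(x,y,z)$. The answer is expressed by two conditions on a concave modulus $\omega$ of the solution:
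\begin{equation}\label{O1}
\int_0^1\frac{dr}{\omega(r)}=\infty,
\end{equation}
\begin{equation}\label{O2}
\int_0^1\Big(\frac{r^2}{\omega(r)^2}-L_3^2\Big)^+\frac{dr}{r}=\infty .
\end{equation}

We distinguish three cases. In each, ``uniqueness holds'' means that it holds for all data of the given type, and the sample moduli are written for small $r$ and $\gamma>0$. In the first case $\sigma$ is independent of $y$ and $z$. Uniqueness holds if and only if (\ref{O1}) does, which for $\omega(r)=r|\log r|^\gamma$ means $\gamma\le1$. In the second case $\sigma$ is independent of $z$. The exact condition is (\ref{O2}) with $L_3=0$, and the critical exponent drops to $\gamma=1/2$. In the third case $L_3>0$, and the exact condition is again (\ref{O2}). It holds for $\omega(r)=Pr$ if and only if $L_3P<1$. It also admits some moduli of critical slope: $\omega(r)=L_3^{-1}r(1-|\log r|^{-\gamma})$ satisfies it if and only if $\gamma\le1$.

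Sufficiency is Theorem \ref{th-comp}. It is a comparison theorem in which only one of the two functions has modulus $\omega$. The other is semicontinuous, with a one-sided linear bound of slope less than $1/L_3$. Necessity is Theorem \ref{th-non}, whose examples have no control and Lipschitz terminal data. Thus, for general Lipschitz data, uniqueness in Peng's problem fails even among solutions that are locally H\"older continuous in $x$ of every order less than one. We prove no new existence theorem, and we identify the solution with the value function only under the assumptions of \cite{HJX} (Corollary \ref{cor}).

The obstacle to doubling the variables, noted in \cite[Remark 5.6]{HJX}, is a term of order $|W_1-W_2|^2/\varepsilon$, where $1/\varepsilon$ is the strength of the penalization. We do not send $\varepsilon$ to zero at a fixed gap $W_1-W_2$. We tie $\varepsilon$ to the size of the gap and estimate the time that the gap needs to triple. Conditions (\ref{O1}) and (\ref{O2}) say that these times are not summable. To reach the critical slope we use a penalization adapted to $L_3$, whose Hessian compensates for the degeneration of the algebraic equation.

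Several ideas have predecessors. Our basic tool is the maximum principle for semicontinuous functions \cite{CIL}. Comparing graphs horizontally as well as vertically is in the spirit of the level set approach of Giga and Sato \cite{GS}. Condition (\ref{O1}) is Osgood's, and (\ref{O2}) with $L_3=0$ is the integral condition of Watanabe and Yamada \cite{WaY} for the diffusion coefficient of a multidimensional SDE. Osgood conditions on the Hamiltonian, rather than on the solution, appear in comparison theorems such as that of Papi \cite{Papi}. The example in Subsection \ref{s41} uses a known mechanism of nonuniqueness for diffusions that vanish with the unknown: a zero of the solution may persist or disappear. See Bertsch, Dal Passo and Ughi \cite{BDU}, and Dunlap and Graham \cite{DG} for a uniqueness class for $w_t=\frac12ww_{xx}$.

Section 2 contains the assumptions and definitions. The comparison theorem is proved in Section 3 and its sharpness in Section 4. Two technical proofs are placed in the Appendix.

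\section{The problem formulation}

We write $|\cdot|$ for the Euclidean norm of a vector or a matrix. Let $T>0$ and let $U$ be a nonempty compact subset of a Euclidean space. The functions $b,\sigma,g$ are defined on $[0,T]\times\mathbb R^n\times\mathbb R\times\mathbb R^{1\times d}\times U$ and take values in $\mathbb R^n$, $\mathbb R^{n\times d}$ and $\mathbb R$ respectively.

\begin{assumption}\label{ass}
The functions $b,\sigma,g$ are continuous and $\phi:\mathbb R^n\to\mathbb R$ is Lipschitz. The functions $b$ and $g$ are Lipschitz in $(x,y,z)$, uniformly in $(t,u)$. There are constants $L,L_3\ge0$ such that
\[
|\sigma(t,x,y,z,u)-\sigma(t,x',y',z',u)|\le L(|x-x'|+|y-y'|)+L_3|z-z'| .
\]
\end{assumption}

If $L_3|p|<1$, the map $z\mapsto p^\intercal\sigma(t,x,v,z,u)$ is a contraction. Hence $V$ and $H$ are well defined and continuous on $\{L_3|p|<1\}$. Since $|V|\le|p||\sigma(t,x,v,V,u)|$, we also have
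\begin{equation}\label{size}
(|b|+|\sigma|)(t,x,v,V,u)\le C\,\frac{(1+|x|+|v|)(1+|p|)}{1-L_3|p|}.
\end{equation}

\begin{definition}\label{def}
An upper (resp. lower) semicontinuous function $W:[0,T]\times\mathbb R^n\to\mathbb R$ is a viscosity subsolution (resp. supersolution) to (\ref{hjb}) if $W(T,\cdot)\le\phi$ (resp. $\ge\phi$) and
\[
\partial_t\varphi(t,x)+\inf_{u\in U}H(t,x,W(t,x),D\varphi(t,x),D^2\varphi(t,x),u)\ge0\quad(\text{resp. }\le0)
\]
whenever $\varphi$ is of class $C^2$, $W-\varphi$ has a local maximum (resp. minimum) at $(t,x)\in(0,T)\times\mathbb R^n$, and $L_3|D\varphi(t,x)|<1$. A viscosity solution is a continuous function which is both.
\end{definition}

\begin{remark}
Replacing $\varphi$ by a perturbed Taylor polynomial shows that smooth compactly supported test functions suffice. So every viscosity solution in the sense of \cite{HJX} satisfies Definition \ref{def}. The restriction on $D\varphi$ is void if $L_3=0$. In the examples of Section 4 it is satisfied by every test function that touches a solution.
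\end{remark}

\begin{definition}
A modulus is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The class $\mathcal C_\omega$ consists of the continuous functions $W$ on $[0,T]\times\mathbb R^n$ for which there is $h_0>0$ such that
\[
|W(t,x)-W(t,x')|\le\omega(|x-x'|)\quad\text{for all }t\in[0,T]\text{ and }|x-x'|\le2h_0 .
\]
\end{definition}

Set $q(r)=r/\omega(r)$. This function is nondecreasing and locally Lipschitz on $(0,\infty)$. A segment of length at least $h$ can be cut into pieces with lengths in $[h,2h]$. Therefore every $W\in\mathcal C_\omega$ satisfies
\begin{equation}\label{mod}
|W(t,x)-W(t,x')|\le\max\{\omega(h),|x-x'|/q(h)\},\qquad x,x'\in\mathbb R^n,\quad0<h\le h_0 .
\end{equation}

Throughout the paper, $\chi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The letter $C$ denotes constants whose value may vary.

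\section{The uniqueness of viscosity solutions}

\begin{theorem}\label{th-comp}
Let Assumption \ref{ass} hold, let $\omega$ be a modulus, and assume one of the following:
\begin{description}
\item[(i)] $\sigma$ is independent of $y$ and $z$, $L_3=0$, and (\ref{O1}) holds;
\item[(ii)] (\ref{O2}) holds.
\end{description}
Let $W_1$ be a viscosity subsolution and $W_2$ a viscosity supersolution to (\ref{hjb}) such that
\begin{equation}\label{growth}
W_1(t,x)\le C+P|x|,\quad W_2(t,x)\ge-C-P|x|\quad\text{for some }C,P\ge0\text{ with }L_3P<1 .
\end{equation}
If at least one of $W_1,W_2$ belongs to $\mathcal C_\omega$, then $W_1\le W_2$ on $(0,T]\times\mathbb R^n$.

In particular, (\ref{hjb}) has at most one viscosity solution in $\mathcal C_\omega$. If there is one, it coincides with every viscosity solution $\tilde W$ satisfying $|\tilde W|\le C+P|x|$ with $L_3P<1$.
\end{theorem}

In both cases $q(r)>L_3$ for all $r>0$. Indeed, if $q(r_1)\le L_3$, the integrand in (\ref{O2}) vanishes on $(0,r_1]$. By (\ref{mod}), every $W\in\mathcal C_\omega$ then satisfies $|W|\le C+P|x|$ with $L_3P<1$. So the last two assertions follow from the first one and continuity at $t=0$.

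\subsection{The penalization}

For $\varepsilon>0$ and $\xi\in\mathbb R^n$, define
\[
\psi_\varepsilon(\xi)=\int_0^{|\xi|}\pi_\varepsilon(v)dv,\qquad\pi_\varepsilon(v)=\frac{v}{\varepsilon+L_3v}.
\]
The function $\pi_\varepsilon$ is concave and strictly increasing, and $\psi_\varepsilon$ is of class $C^2$. Write $\xi=|\xi|e$ with $|e|=1$. Then
\[
p:=D\psi_\varepsilon(\xi)=\pi_\varepsilon(|\xi|)e,\qquad\theta:=1-L_3|p|=\frac{\varepsilon}{\varepsilon+L_3|\xi|}>0,
\]
\[
D^2\psi_\varepsilon(\xi)=\frac\theta\varepsilon\big(I-(1-\theta)ee^\intercal\big).
\]
In particular $0\le D^2\psi_\varepsilon\le I/\varepsilon$. The point of the next lemma is that the bound on the trace does not contain $\theta$.

\begin{lemma}\label{le-pen}
With this notation, $(1+|p|)^2/\theta\le2+(2L_3|\xi|+4\psi_\varepsilon(\xi))/\varepsilon$. If $M\in\mathbb R^{n\times d}$ and $E\ge0$ satisfy $|M|\le E+L_3|p^\intercal M|$, then
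\[
|M|\le E/\theta,\qquad\mathrm{tr}[M^\intercal D^2\psi_\varepsilon(\xi)M]\le2E^2/\varepsilon .
\]
\end{lemma}

\begin{proof}
We have $1/\theta=1+L_3|\xi|/\varepsilon$ and $|p|^2/\theta=|p||\xi|/\varepsilon$. The concavity of $\pi_\varepsilon$ gives $|p||\xi|\le2\psi_\varepsilon(\xi)$, and the first claim follows. Put $a=L_3|p^\intercal M|=(1-\theta)|e^\intercal M|$. Then $\theta|M|\le|M|-a\le E$, and the trace equals
\[
\frac\theta\varepsilon\big(|M|^2-(1-\theta)|e^\intercal M|^2\big)\le\frac\theta\varepsilon(|M|-a)(|M|+a)\le\frac{2E\theta|M|}{\varepsilon}\le\frac{2E^2}{\varepsilon}.
\]
\end{proof}

For functions $\zeta$ and $k$ of class $C^2$, set
\begin{equation}\label{Phi}
\Phi(t,x,x')=W_1(t,x)-W_2(t,x')-\psi_\varepsilon(x-x')-\zeta(x')-k(t).
\end{equation}

\begin{lemma}\label{le-max}
Let Assumption \ref{ass} hold, and let $W_1$ be a subsolution and $W_2$ a supersolution. Suppose that $\Phi$ has a local maximum at $(t,x,x')$ with $0<t<T$, and that $p'=D\psi_\varepsilon(x-x')-D\zeta(x')$ satisfies $L_3|p'|<1$. Put
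\[
S=\frac{(1+|x'|+|W_2(t,x')|)(1+|p'|)}{1-L_3|p'|},
\]
\[
E=|x-x'|+\psi_\varepsilon(x-x')+|W_1(t,x)-W_2(t,x')|+|D\zeta(x')|S .
\]
Then, with $C$ depending only on $b,\sigma,g$ and $L_3$,
\begin{equation}\label{key}
-k'(t)\le C\big(E+E^2/\varepsilon+|D^2\zeta(x')|S^2\big).
\end{equation}
If $\sigma$ is independent of $y$ and $z$ and $L_3=0$, then $E^2/\varepsilon$ can be replaced by $E|x-x'|/\varepsilon$. The same statements hold when $\inf$ is replaced by $\sup$ in (\ref{hjb}).
\end{lemma}

The proof is in Subsection \ref{app1}.

\subsection{The proof of the comparison theorem}

We may suppose that $W_2\in\mathcal C_\omega$. Otherwise we consider $(-W_2,-W_1)$, which is a sub- and supersolution pair for the equation with $\sup$ in place of $\inf$, terminal value $-\phi$ and coefficients $(b,\sigma,-g)(t,x,-y,-z,u)$. This is legitimate because the equation is used below only through Lemma \ref{le-max}.

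The next two lemmas are stated under the hypotheses of Theorem \ref{th-comp}, with $h_0$ associated with $W_2$. The first one deals with large $x$.

\begin{lemma}\label{le-bdd}
There is $\delta>0$ with the following property. If $t_2\in(0,T]$ and $W_1(t_2,\cdot)\le W_2(t_2,\cdot)$, then $W_1-W_2$ is bounded above on $(t_1,t_2]\times\mathbb R^n$, where $t_1=(t_2-\delta)^+$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} By (\ref{mod}) and (\ref{growth}), there are $A_0\ge1$ and $0<P<P_1$ with $L_3P_1<1$ such that
\[
\max\{W_1,|W_2|\}(t,x)\le A_0+P|x|,\qquad|W_2(t,x)-W_2(t,x')|\le A_0+P|x-x'| .
\]
With $c_1=P_1^2/(1-L_3P_1)$ we have $\psi_\varepsilon(\xi)\ge P_1|\xi|-c_1\varepsilon$. Fix $K>2$ with $P_1(K-2)-P(K+2)\ge3$. Put $c_2=3+2PK$, and fix $\kappa>0$ with $c_1\kappa\le\min\{1/(8K),1/c_2\}$. Define
\[
N(R)=\sup\{(W_1-W_2)^+(t,x):t_1<t\le t_2,\ |x|\le R\}\le2A_0+2PR .
\]
Let $A_1\ge8KA_0$ be a constant to be chosen. For $R\ge A_1$, put $A=N(KR)+A_1$, so that $A\le c_2R$. For $\gamma>0$, consider (\ref{Phi}) with
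\[
\varepsilon=\kappa A,\qquad\zeta(x')=2A\chi(|x'|/R),\qquad k(t)=\frac{A}{4K}\Big(1+\frac{t_2-t}{\delta}\Big)+\frac{\gamma}{t-t_1},
\]
on the set $t_1<t\le t_2$, $|x|\le KR$, $x'\in\mathbb R^n$. In this proof $C$ does not depend on $A_1,R,t_2,\delta,\gamma$.

\textbf{Step 2.} Suppose that $\sup\Phi>0$. Since
\[
\Phi\le2A-(P_1-P)|x-x'|-\zeta(x')-k(t),
\]
the supremum is attained at a point $(t,x,x')$ with $|x'|<2R$ and $|x-x'|\le CA$. If $|x|=KR$, then
\[
\Phi\le2A_0+P(K+2)R-P_1(K-2)R+R\le0 .
\]
If $t=t_2$, then $\Phi\le A_0+c_1\varepsilon-A/(4K)\le0$. Hence the maximum point is interior.

The function $\psi_\varepsilon(x-\cdot)+\zeta$ has gradient $-p'$ at $x'$, and its Hessian is bounded by $C/A$. Its sum with $W_2(t,\cdot)$ has a global minimum at $x'$. If $p'\ne0$, moving $x'$ a distance $\sqrt A$ in the direction of $p'$ gives
\[
0\le A_0+P\sqrt A-|p'|\sqrt A+C .
\]
We fix $A_1$ so large that this forces $|p'|\le P_1$. Then $S\le CR$, and so $|D\zeta|S+|D^2\zeta|S^2\le CA$. As $\Phi>0$ at the maximum point,
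\[
0\le\psi_\varepsilon(x-x')\le W_1(t,x)-W_2(t,x')\le A+P|x-x'|\le CA .
\]
Thus $E\le CA$, and (\ref{key}) gives $A/(4K\delta)\le CA$. We choose $\delta$ so small that this is false.

\textbf{Step 3.} We have shown that $\Phi\le0$. Taking $x=x'$ with $|x|\le R$ and letting $\gamma\to0$, we get $N(R)\le(N(KR)+A_1)/(2K)$ for all $R\ge A_1$. By iteration, $N(R)\le(2K)^{-j}N(K^jR)+A_1$. Since $N$ grows at most linearly, letting $j\to\infty$ gives $N(R)\le A_1$.
\end{proof}

Define $\Gamma=q$ in case (i) and $\Gamma=q(q-L_3)$ in case (ii). This function is positive and nondecreasing. It measures the time that the gap needs to triple.

\begin{lemma}\label{le-triple}
There is $c>0$ with the following property. Let $0<h\le h_0$, $m=\omega(h)$, and $0\le t_1<t_2\le T$ with $t_2-t_1\le c\Gamma(h)$. If $W_1-W_2$ is bounded above on $(t_1,t_2]\times\mathbb R^n$ and $(W_1-W_2)(t_2,\cdot)\le m$, then $W_1-W_2\le3m$ on $(t_1,t_2]\times\mathbb R^n$.
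\end{lemma}

\begin{proof}
Write $q=q(h)$, $\Gamma=\Gamma(h)$, and take $\varepsilon=h(q-L_3)$. Then $\pi_\varepsilon(h)=1/q=m/h$. Hence $\max\{m,|\xi|/q\}-\psi_\varepsilon(\xi)$ is at most $m$ and tends to $-\infty$ as $|\xi|\to\infty$. Put
\[
k_0(t)=2m+\frac{m(t_2-t)}{c\Gamma}\le3m,\qquad\Psi=W_1(t,x)-W_2(t,x')-\psi_\varepsilon(x-x')-k_0(t).
\]
By (\ref{mod}), $\Psi\le0$ at $t=t_2$, and $\Psi$ is bounded above by a constant $M_0$. It suffices to prove $\Psi\le0$. Suppose the contrary.

Let $\Lambda>0$. For small $\alpha>0$ and $\zeta(x')=\alpha\log(1+|x'|^2)$, the function
\[
e^{\Lambda t}\Big[\Psi(t,x,x')-\zeta(x')-\frac{\alpha}{t-t_1}\Big]
\]
attains a positive maximum at a point $(\bar t,x,x')$ with $t_1<\bar t<t_2$. The maximum values converge to $\sup e^{\Lambda t}\Psi$ as $\alpha\to0$. Comparing the values for $\alpha$ and $\alpha/2$, we see that $\zeta(x')+\alpha/(\bar t-t_1)\to0$. Let $\mu\in(0,M_0]$ be the value of the bracket at the maximum point. Then $\Phi$ in (\ref{Phi}), with
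\[
k(t)=k_0(t)+\frac{\alpha}{t-t_1}+\mu e^{-\Lambda(t-\bar t)},
\]
attains its maximum $0$ at the same point, and $-k'(\bar t)\ge m/(c\Gamma)+\Lambda\mu$.

We claim that $|x-x'|<3h$ for small $\alpha$. Otherwise, move $x'$ a distance $h$ towards $x$. This lowers $\psi_\varepsilon$ by at least $h\pi_\varepsilon(2h)>m$ and raises $W_2+\zeta$ by at most $m+\alpha h$, which contradicts maximality.

Consequently $|p'|\le\pi_\varepsilon(3h)+\alpha$, so $L_3|p'|$ stays away from $1$ as $\alpha\to0$. Thus $S/(1+|x'|)$ remains bounded and $|D\zeta|S+|D^2\zeta|S^2\to0$. Moreover,
\[
|x-x'|\le3q(h_0)m,\qquad\psi_\varepsilon(x-x')\le3h\pi_\varepsilon(3h)\le9m,
\]
and $0<W_1(\bar t,x)-W_2(\bar t,x')\le12m+\mu+o(1)$. So $E\le Cm+\mu$ for small $\alpha$, with $C$ depending only on $q(h_0)$.

In case (ii) we have $\varepsilon=m\Gamma$ and $\mu^2\le M_0\mu$. In case (i) we have $|x-x'|/\varepsilon\le3/\Gamma$. Since $\Gamma\le\Gamma(h_0)$, Lemma \ref{le-max} gives in both cases, for small $\alpha$,
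\[
\frac{m}{c\Gamma}+\Lambda\mu\le C_1\frac m\Gamma+C_2\mu .
\]
Here $C_1$ depends only on the coefficients, $L_3$ and $q(h_0)$. The constant $C_2$ may also depend on $h$ and $M_0$, but not on $\Lambda$. The choice $c=1/(2C_1)$, $\Lambda=C_2$ yields a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-comp}]
In both cases $\int_0^{h_0}\Gamma\,dr/r=\infty$. In case (ii) this follows from $q^2-L_3^2\le2\Gamma$. Moreover $d\omega/\omega=dr/r-dq/q$, and $\int_0^{h_0}\Gamma\,dq/q<\infty$ because $\Gamma/q$ is bounded. Defining $h_j$ by $\omega(h_j)=3^{-j}\omega(h_0)$, we obtain
\begin{equation}\label{sum}
(\log3)\sum_{j\ge0}\Gamma(h_j)\ge\int_0^{h_0}\Gamma\,\frac{d\omega}{\omega}=\infty .
\end{equation}

Let $t_1,t_2$ be as in Lemma \ref{le-bdd}, and fix $t\in(t_1,t_2)$ and $j\ge0$. By (\ref{sum}), for some $J\ge j$ we can divide $[t,t_2]$, from right to left, into intervals of lengths less than $c\Gamma(h_J),c\Gamma(h_{J-1}),\dots,c\Gamma(h_j)$. At time $t_2$ we have $W_1-W_2\le0\le\omega(h_J)$. Applying Lemma \ref{le-triple} successively gives $(W_1-W_2)(t,\cdot)\le3\omega(h_j)$. As $j$ is arbitrary, $W_1\le W_2$ on $(t_1,t_2]\times\mathbb R^n$. Starting from $t_2=T$ and moving backwards in steps of $\delta/2$, we cover $(0,T]$.
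\end{proof}

\subsection{The value function and the HJB equation}

Assumptions 2.1 and 3.10 of \cite{HJX} add to our Assumption \ref{ass} explicit smallness conditions on the Lipschitz constants of $b$ and $\sigma$ in $(y,z)$. Under them, the value function $W$ of (\ref{fbsde}) is a continuous viscosity solution to (\ref{hjb}), and it is Lipschitz in $x$ with a constant $L_W$ such that $L_3L_W<1$ \cite[Lemma 3.3 and Theorem 3.11]{HJX}. The case $\omega(r)=L_Wr$ of Theorem \ref{th-comp} therefore turns the minimality proved there into uniqueness.

\begin{corollary}\label{cor}
Under Assumptions 2.1 and 3.10 of \cite{HJX}, the value function is the only viscosity solution $\tilde W$ to (\ref{hjb}) such that $|\tilde W|\le C+P|x|$ for some $C,P\ge0$ with $L_3P<1$.
\end{corollary}

\section{The nonuniqueness of viscosity solutions}

We now show that neither integral condition can be weakened, even if both solutions are required to lie in $\mathcal C_\omega$.

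\begin{theorem}\label{th-non}
Let $T>0$ and let $\omega$ be a modulus.
\begin{description}
\item[(i)] Suppose that (\ref{O1}) fails. Then there are data independent of $u$ and satisfying Assumption \ref{ass}, with $n=d=1$ and $\sigma=\sigma(t,x)$, for which (\ref{hjb}) has two distinct viscosity solutions in $\mathcal C_\omega$.
\item[(ii)] Let $L_3\ge0$ and suppose that (\ref{O2}) fails. Then there are data independent of $u$ and satisfying Assumption \ref{ass} with this $L_3$, for which (\ref{hjb}) has two distinct viscosity solutions in $\mathcal C_\omega$. One can take $n=d=1$ if $L_3=0$, and $n=1$, $d=2$, $\phi=0$ if $L_3>0$.
\end{description}
\end{theorem}

We use a reversed time $\tau\in[-1,\tau_1]$, in which (\ref{hjb}) reads
\begin{equation}\label{rev}
W_\tau=\tfrac12|\sigma|^2W_{xx}+bW_x+g,\qquad z=W_x\sigma,\qquad W(-1,\cdot)=\phi,
\end{equation}
with the coefficients evaluated at $(\tau,x,W,z)$. The length of the interval is irrelevant. Indeed, for $a>0$ the function $W(a\tau,x)$ solves the equation with coefficients $(ab,\sqrt a\,\sigma,ag)(a\tau,x,y,z/\sqrt a)$, and $L_3$ is unchanged.

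In each example a singularity forms for $\tau\le0$, and two solutions issue from it. The viscosity inequalities need not be checked at $\tau=0$, since for continuous coefficients and continuous $W$ they follow from those for $\tau<0$. To see this, let $W-\varphi$ have a strict local maximum at $(0,x)$. As $\gamma\downarrow0$, the function $W-\varphi-\gamma/|\tau|$ has local maxima in $\{\tau<0\}$ converging to $(0,x)$. At these points $\varphi_\tau+\gamma/\tau^2\le H$, and we pass to the limit. Minima are treated in the same way.

We write $[a]_c=\max\{-c,\min\{a,c\}\}$ for $c\ge0$. This is $1$-Lipschitz in each of $a$ and $c$. The letter $\mathcal N$ denotes a standard normal random variable.

\subsection{$\sigma$ independent of $z$}\label{s41}

Let $\nu\in\{1,2\}$ and suppose that
\begin{equation}\label{conv}
\int_0^1q(r)^\nu\,\frac{dr}{r}<\infty .
\end{equation}
For $\nu=1$ this is the failure of (\ref{O1}). For $\nu=2$ it is the failure of (\ref{O2}) with $L_3=0$. The following lemma, proved in Subsection \ref{app2}, replaces $\omega$ by a regular modulus $\rho^{-1}$.

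\begin{lemma}\label{le-rho}
If (\ref{conv}) holds, there is a convex bijection $\rho$ of $[0,\infty)$, smooth on $(0,\infty)$, such that $0<\rho'\le1$, $\rho^{-1}\le\omega$ near $0$, $\int_0^1\rho'(y)^\nu dy/y<\infty$, and for all $y>0$
\begin{equation}\label{rho}
y\rho''(y)+y^2|\rho'''(y)|\le C\rho'(y)^\nu,\quad\rho'(2y)\le4\rho'(y),\quad\tfrac18y\rho'(y)\le\rho(y)\le y\rho'(y).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th-non} (ii) for $L_3=0$]
Steps 1 and 2 are carried out for both values of $\nu$.

\textbf{Step 1.} For $-1\le\tau\le0$ and $y\ge0$, put $R(\tau,y)=\rho(y)+\tau^2y$, and define $W$ by $R(\tau,W(\tau,x))=|x|$. Then $W$ is continuous and $\phi:=W(-1,\cdot)$ is $1$-Lipschitz. The inverse of $R(\tau,\cdot)$ is concave and at most $\rho^{-1}$, so $W(\tau,\cdot)$ has modulus $\rho^{-1}$. Set
\[
\sigma=|\tau||x|,\qquad b=[16z]_{2|\tau||y|},\qquad g=\frac{\tau^2R^2\rho''}{2R_y^3}\ \text{ for }y>0,\qquad g=0\ \text{ for }y\le0 .
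\]
By (\ref{rho}), $yR_y/8\le R\le yR_y$ and $y\rho''+y^2|\rho'''|\le CR_y$. Hence $|g|\le C\tau^2|y|$ and $|g_y|\le C$. So the coefficients are continuous, uniformly Lipschitz in $(x,y,z)$, and zero at $\tau=0$.

For $x\ne0$ we have
\[
W_x=\frac{\mathrm{sgn}\,x}{R_y},\qquad W_{xx}=-\frac{\rho''}{R_y^3},\qquad W_\tau=\frac{2|\tau|W}{R_y},\qquad z=\frac{|\tau|x}{R_y}.
\]
Since $16|z|\ge2|\tau|W$, we get $bW_x=W_\tau$. Also $g=-\frac12\sigma^2W_{xx}$, so (\ref{rev}) holds classically for $x\neq0$. On the line $x=0$ we have $W=0$ and $b=\sigma=g=0$, and every test function touching $W$ there has $\varphi_\tau=0$. Thus $W$ is a viscosity solution for $\tau<0$, with $W(0,x)=\rho^{-1}(|x|)$.

\textbf{Step 2.} For $0<\tau\le\tau_1:=\int_0^1\rho'(y)^\nu dy/y$, define functions $m,r,s$ of $\tau$ by
\[
\tau=\int_0^m\rho'(y)^\nu\,\frac{dy}{y},\qquad r=\rho(m),\qquad s=\sqrt{2r\dot r},
\]
where the dot denotes $d/d\tau$. Then $\dot r=m\rho'(m)^{1-\nu}$, and
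\begin{equation}\label{s}
\tfrac14m^2\rho'(m)^{2-\nu}\le s^2\le2m^2\rho'(m)^{2-\nu}.
\end{equation}
Put
\[
\sigma_0(\tau,y)=s\chi(4y/m),\qquad b_0(\tau,y,z)=\frac{\sigma_0(\tau,y)\rho''(y)}{2\rho'(y)}\,[z]_{s/\rho'(y)},
\]
with $b_0=0$ for $y\le m/4$. By (\ref{s}), $|\sigma_0|\le Cm$ and $|\partial_y\sigma_0|\le C$. For $y\ge m/4$, (\ref{rho}) and (\ref{s}) give $s^2\le Cmy\rho'(y)^{2-\nu}\le Cy^2\rho'(y)^{2-\nu}$. Using (\ref{rho}) and $|\partial_y\sigma_0|\le Cs/y$, we find, almost everywhere in this region,
\[
|b_0|\le\frac{Cs^2\rho'(y)^{\nu-2}}{y}\le Cm,\qquad|\partial_yb_0|\le\frac{Cs^2\rho'(y)^{\nu-2}}{y^2}\le C,\qquad|\partial_zb_0|\le\frac{Cs}{y}\le C .
\]
So $\sigma_0$ and $b_0$ are uniformly Lipschitz in $(y,z)$ and tend to zero uniformly as $\tau\downarrow0$.

Let $F\ge0$ be a $1$-Lipschitz function on $\mathbb R$ with $F(\xi)-|\xi|$ bounded. Set
\[
W^F(\tau,x)=\rho^{-1}\big(rF(\xi)\big),\qquad\xi=x/r .
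\]
This extends the function of Step 1 continuously to $\tau>0$. Since $\rho^{-1}$ is concave, the extension has modulus $\rho^{-1}$ in $x$, so it belongs to $\mathcal C_\omega$. For $z=\sigma_0W^F_x$ we have $|z|\le s/\rho'(W^F)$, so the truncation in $b_0$ is inactive. Differentiating $\rho(W^F)=rF(x/r)$, we obtain, wherever $F$ is smooth and positive,
\begin{equation}\label{prof}
\rho'(W^F)\big(W^F_\tau-\tfrac12\sigma_0^2W^F_{xx}-b_0W^F_x\big)=\dot r\big(F-\xi F'-(\sigma_0/s)^2F''\big).
\end{equation}
If $F\ge1/2$, then $W^F\ge m/2$ by concavity of $\rho^{-1}$. In that case $\sigma_0=s$ on the graph of $W^F$, and the right side of (\ref{prof}) equals $\dot r\mathcal LF$, where $\mathcal LF=F-\xi F'-F''$.

\textbf{Step 3.} Let $\nu=2$, and take $\sigma=\sigma_0$, $b=b_0$, $g=0$ for $\tau>0$. Assumption \ref{ass} holds with $L_3=0$. Consider
\[
F_0(\xi)=|\xi|,\qquad F_1(\xi)=\mathbb E|\xi+\mathcal N| .
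\]
We have $F_1\ge\sqrt{2/\pi}>3/4$, $F_1''=\sqrt{2/\pi}\,e^{-\xi^2/2}$ and $\mathcal LF_1=0$. By (\ref{prof}), $W^{F_1}$ is a classical solution for $\tau>0$, and so is $W^{F_0}$ away from $x=0$. On $x=0$, both $W^{F_0}$ and the coefficients along its graph vanish, so the viscosity inequalities hold as in Step 1. The two solutions are distinct, since $W^{F_1}(\tau,0)>0=W^{F_0}(\tau,0)$ for $\tau>0$.
\end{proof}

\subsection{$\sigma$ independent of $y$ and $z$}

Now the diffusion cannot be switched off at $y=0$. We replace $F_0$ by a second smooth profile, and let the drift distinguish the two profiles through $(y,z)$.

\medskip
\begin{proof}[Proof of Theorem \ref{th-non} (i)]
We use Steps 1 and 2 above with $\nu=1$, so that $\dot r=m$.

\textbf{Step 1.} For $0<a\le1/8$, put $v(\xi)=F_1(\xi)-|\xi|\chi(|\xi|/a)$. This function is smooth, even, positive and bounded. It satisfies $v\ge1/2$ on $[0,2a]$, and $|v'|\le C_1$ with $C_1$ independent of $a$. Fix $a$ with $12C_1a<1$, and set $F_2=F_1+\epsilon v$.

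Since $\mathcal L$ annihilates $F_1$ and $\xi$, the function $\mathcal LF_2$ vanishes outside $\{a\le|\xi|\le2a\}$. We have $F_2'=(1+\epsilon)F_1'$ on $[0,a]$ and $F_2'=(1+\epsilon)F_1'-\epsilon$ on $[2a,\infty)$. So we can fix $\epsilon>0$ with $2C_1\epsilon\le a$ such that $0<F_2'<1$ on $(0,\infty)$ and $F_2<2$ on $[0,2a]$.

We claim that the compact arcs
\[
\mathcal A_\pm=\{(F_2(\xi),F_2'(\xi)):a\le\pm\xi\le2a\}
\]
do not meet the closed set $\mathcal A_0=\{(F_1(\xi),F_1'(\xi)):\xi\in\mathbb R\}$. By symmetry, suppose that $(F_2,F_2')(\xi)=(F_1,F_1')(\xi')$ with $\xi\in[a,2a]$. Then $|F_1'(\xi')-F_1'(\xi)|\le C_1\epsilon$. The function $F_1'$ is strictly increasing, $F_1'(0)=0$, and $1/2\le F_1''\le1$ on $[0,3a]$. Hence $|\xi'-\xi|\le2C_1\epsilon\le a$, and
\[
\epsilon/2\le\epsilon v(\xi)=F_1(\xi')-F_1(\xi)\le3a\cdot2C_1\epsilon .
\]
This contradicts the choice of $a$ and proves the claim.

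\textbf{Step 2.} Choose $\vartheta\in C_c^\infty(\mathbb R^2)$ equal to $\pm1$ on $\mathcal A_\pm$ and to $0$ on $\mathcal A_0$. Define $\beta\in C_c^\infty(\mathbb R)$ by $\beta(F_2(\xi))=\mathcal LF_2(\xi)/F_2'(\xi)$ for $\xi>0$, and $\beta=0$ on $(-\infty,F_2(0)]$. Its support lies in $[1/2,2]$. Then $G(f,p)=\beta(f)\vartheta(f,p)$ satisfies
\begin{equation}\label{ode}
\mathcal LF_i=G(F_i,F_i')F_i'\quad\text{on }\mathbb R,\qquad i=1,2 .
\end{equation}
For $\tau>0$, take $\sigma=s(\tau)$, $g=0$ and $b=b_0+b_1$, where
\[
b_1(\tau,y,z)=m\,G\big(\rho(y)/r,\ \rho'(y)z/s\big)\ \text{ for }y>0,\qquad b_1=0\ \text{ for }y\le0 .
\]
On the support of $b_1$ we have $m/2\le y\le2m$ and $\rho'(y)|z|\le Cs$. By (\ref{rho}) and (\ref{s}),
\[
|b_1|\le Cm,\qquad|\partial_yb_1|\le Cm\Big(\frac{\rho'(y)}{r}+\frac{\rho''(y)}{\rho'(y)}\Big)\le C,\qquad|\partial_zb_1|\le\frac{Cm\rho'(y)}{s}\le C .
\]
So Assumption \ref{ass} holds, and $\sigma$ depends only on $(\tau,x)$ on the whole time interval. On the graph of $W^{F_i}$ we have $\sigma=\sigma_0$ and $\rho'(W^{F_i})b_1W^{F_i}_x=\dot r\,G(F_i,F_i')F_i'$. By (\ref{prof}) and (\ref{ode}), both $W^{F_1}$ and $W^{F_2}$ solve (\ref{rev}) for $\tau>0$. They are distinct because $F_2>F_1$.
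\end{proof}

\subsection{$\sigma$ depends on $y$ and $z$}

Here the two solutions are Lipschitz. Near a point where the slope approaches $1/L_3$, the algebraic equation turns a small difference in $y$ into a much larger difference in $z$.

\medskip
\begin{proof}[Proof of Theorem \ref{th-non} (ii) for $L_3>0$]
Multiplying $W$, $y$, $z$, $g$ and $\omega$ by $L_3$, we reduce to $L_3=1$. We take $b=0$ and write $z=(z_1,z_2)$.

\textbf{Step 1.} The function $\theta_0(r)=(1-\omega(r)/r)^+$ is nondecreasing and at most $(q(r)^2-1)^+$. Thus $\int_0^1\theta_0\,dr/r<\infty$ and $\theta_0(0+)=0$. Put
\[
\theta_1(r)=\min\{\tfrac12,\ 28\theta_0(4r)+\sqrt r\},\qquad\theta(r)=\int_1^\infty\frac{\theta_1(rv)}{v^2}dv=r\int_r^\infty\frac{\theta_1(v)}{v^2}dv,
\]
and $\theta(0)=0$. Then $\theta$ is continuous and nondecreasing, $\theta_1\le\theta\le1/2$, and $\theta(r)/r$ is nonincreasing. By Fubini's theorem, $\int_0^1\theta\,dr/r<\infty$. Let
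\[
W_0(x)=\int_0^x(1-\theta(|v|))dv .
\]
For $-1\le\tau\le0$, take $\sigma=(0,z_2)$ and $g=-2\tau W_0(x)$. For $|p|<1$ the algebraic equation gives $z=0$ and $\sigma=0$. Hence the $C^1$ function $(1-\tau^2)W_0(x)$ is a viscosity solution for $\tau<0$, with $\phi=0$.

\textbf{Step 2.} For $0<\tau\le\tau_1:=\int_0^{1/4}\theta(v)dv/v$, define $r=r(\tau)\le1/4$ by $\tau=\int_0^r\theta(v)dv/v$. Since $\theta(r)\ge\sqrt r\ge r$, we have
\[
\lambda:=r\dot r=r^2/\theta(r)\le r .
\]
The function $W^1(\tau,x)=\mathbb E\,W_0(x+r\mathcal N)$ solves $W^1_\tau=\lambda W^1_{xx}$. Put $\Theta=1-W^1_x=\mathbb E\,\theta(|x+r\mathcal N|)$. Since $\mathbb P(\mathcal N\ge1)>1/7$ and $\theta(rv)\le\max\{1,v\}\theta(r)$,
\begin{equation}\label{Theta}
\tfrac17\theta(|x|+r)\le\Theta\le\tfrac12,\qquad\Theta\le C\theta(r)\ \text{ for }|x|\le2r .
\end{equation}
Differentiating the Gaussian kernel gives $r|W^1_{xx}|+r^2|W^1_{xxx}|\le C$.

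Let $F$ be a smooth, positive, even function with $F(\xi)=\mathbb E[((\mathcal N-\xi)^+)^2]$ for $\xi\ge1$. It is bounded, together with its derivatives. Set
\[
w=\epsilon r^2F(x/r),\qquad W^2=W^1+w,\qquad f=w_\tau-\lambda w_{xx}=\epsilon\lambda\,(2F-\xi F'-F'')\big|_{\xi=x/r}.
\]
For $|x|\ge r$ we have $w=\epsilon\mathbb E[((r\mathcal N-|x|)^+)^2]$, so $f=0$ there. Fix $\epsilon>0$ so small that $|w_x|\le r/14$. Then $|w_x|\le\Theta/2$, and
\begin{equation}\label{slope}
\tfrac14\le W^i_x\le1-\tfrac1{14}\theta(|x|+r),\qquad i=1,2 .
\end{equation}
Both $W^1$ and $W^2$ extend the function of Step 1 continuously, and $W^2>W^1$ for $\tau>0$.

For all $\tau\in[-1,\tau_1]$, the extended functions satisfy $0\le W^i_x\le1-\theta(|x|)/14$. On at least half of any interval of length $h$ we have $|x|\ge h/4$. So for small $h$ the increment of $W^i$ over such an interval is at most
\[
h\big(1-\theta(h/4)/28\big)\le h(1-\theta_0(h))\le\omega(h).
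\]
Thus $W^1,W^2\in\mathcal C_\omega$.

\textbf{Step 3.} Define the following functions of $(\tau,x)$:
\[
\eta=\lambda(1-\chi(|x|/r)),\qquad\sigma_1=(1-W^2_x)\eta,\qquad g_1=f-\tfrac12\eta^2W^2_{xx}.
\]
They vanish for $|x|\ge2r$. From $\lambda\le r$ and $r|W^2_{xx}|+r^2|W^2_{xxx}|\le C$, we get $|\partial_x\sigma_1|+|\partial_xg_1|\le C$ and $|g_1|\le C\eta$. From (\ref{Theta}), $0\le\sigma_1\le C\theta(r)\lambda=Cr^2$. By (\ref{slope}) and the positivity of $F$, there is therefore a constant $K$ with
\begin{equation}\label{K}
\sigma_1\le Kw,\qquad|g_1|\le KW^2_x\eta .
\end{equation}
For $\tau>0$, take
\[
\sigma=\Big(\sqrt{2\lambda},\ z_2+\min\{\sigma_1(\tau,x),K|y-W^1(\tau,x)|\}\Big),\qquad g=[g_1(\tau,x)]_{K|z_2|}.
\]
These coefficients are uniformly Lipschitz in $(x,y,z)$, and $\sigma$ is $1$-Lipschitz in $z$. As $\tau\downarrow0$ they converge uniformly to $(0,z_2)$ and $0$. So Assumption \ref{ass} holds with $L_3=1$.

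On the graph of $W^1$, the algebraic equation gives $z_2=W^1_xz_2$. Hence $z_2=0$, $|\sigma|^2=2\lambda$ and $g=0$, so $W^1$ solves (\ref{rev}). On the graph of $W^2$, by (\ref{K}) it gives $z_2=W^2_x(z_2+\sigma_1)$. Hence $z_2=W^2_x\eta$, $\sigma=(\sqrt{2\lambda},\eta)$ and, by (\ref{K}) again, $g=g_1$. Since
\[
W^2_\tau-\tfrac12(2\lambda+\eta^2)W^2_{xx}=f-\tfrac12\eta^2W^2_{xx}=g_1,
\]
$W^2$ also solves (\ref{rev}).

Finally, $W^i_x=1$ only at $(\tau,x)=(0,0)$. No $C^2$ function touches $W^i$ there from either side, because $x-W_0(x)$ is odd and at least $\frac23x^{3/2}$ for small $x>0$. So the restriction on $D\varphi$ in Definition \ref{def} plays no role in this example.
\end{proof}

\section{Appendix}

\subsection{The proof of Lemma \ref{le-max}}\label{app1}

We use the following form of \cite[Theorem 3.2]{CIL}, where $\bar J^{2,\pm}$ denote the closures of the second order semijets. Let $w_1$ and $-w_2$ be upper semicontinuous, let $\varphi$ be of class $C^2$, and let $w_1(a)-w_2(a')-\varphi(a,a')$ have a local maximum at $(a,a')$. Then for each $\kappa>0$ there are symmetric matrices $X,Y$ such that
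\[
(D_a\varphi,X)\in\bar J^{2,+}w_1(a),\qquad(-D_{a'}\varphi,Y)\in\bar J^{2,-}w_2(a'),
\]
and $\mathrm{diag}(X,-Y)\le D^2\varphi+\kappa(D^2\varphi)^2$.

Denote the maximum point of $\Phi$ by $(\bar t,\bar x,\bar x')$, and put
\[
w_1=W_1(t,x)-k(t)-(t-\bar t)^2-|x-\bar x|^4,\qquad w_2=W_2(t',x')+\zeta(x')+|x'-\bar x'|^4 .
\]
Maximize $w_1-w_2-\psi_\varepsilon(x-x')-j(t-t')^2$ over a small compact neighbourhood of $(\bar t,\bar x,\bar t,\bar x')$. The maximum on $\{t=t'\}$ is strict. So, as $j\to\infty$, the maximum points $(t_j,x_j,t_j',x_j')$ converge to $(\bar t,\bar x,\bar t,\bar x')$, and the maximum values converge to $\Phi(\bar t,\bar x,\bar x')$. By semicontinuity, $W_1(t_j,x_j)\to W_1(\bar t,\bar x)$ and $W_2(t_j',x_j')\to W_2(\bar t,\bar x')$.

Apply the quoted result with $\kappa=1/j$. The penalization does not mix time and space. Hence the spatial blocks $X_j,Y_j$ of the two matrices satisfy
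\[
v^\intercal X_jv-v'^\intercal Y_jv'\le(v-v')^\intercal(Q_j+2Q_j^2/j)(v-v'),\qquad v,v'\in\mathbb R^n,
\]
where $Q_j=D^2\psi_\varepsilon(x_j-x_j')\to Q:=D^2\psi_\varepsilon(\bar x-\bar x')$. The spatial gradients in the corresponding jets of $W_1$ and $W_2$ tend to $p=D\psi_\varepsilon(\bar x-\bar x')$ and $p'$. Both limits lie in the open set where $H$ is continuous, so the viscosity inequalities hold for these jets when $j$ is large.

Subtract the two inequalities. A difference of two infima, or of two suprema, is at most the supremum of the differences. Apply the matrix inequality to the columns of the two diffusion matrices and let $j\to\infty$. The convergence is uniform in $u$ because $U$ is compact. We obtain
\begin{equation}\label{diff}
-k'(\bar t)\le\sup_{u\in U}\Big\{\tfrac12\mathrm{tr}[M^\intercal QM]+\tfrac12\mathrm{tr}[\sigma'^\intercal D^2\zeta\,\sigma']+D\zeta^\intercal b'+p^\intercal(b-b')+g-g'\Big\},
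\end{equation}
where $M=\sigma-\sigma'$. The unprimed coefficients are evaluated at $(\bar t,\bar x,W_1(\bar t,\bar x),z,u)$ with $z=p^\intercal\sigma$. The primed ones are evaluated at $(\bar t,\bar x',W_2(\bar t,\bar x'),z',u)$ with $z'=p'^\intercal\sigma'$.

By (\ref{size}), $|b'|+|\sigma'|\le CS$. So the second and third terms in (\ref{diff}) add up to at most $C(|D^2\zeta|S^2+E)$. Moreover,
\[
z-z'=p^\intercal M+D\zeta^\intercal\sigma',\qquad\text{hence}\qquad|M|\le CE+L_3|p^\intercal M| .
\]
By Lemma \ref{le-pen}, the first term is at most $CE^2/\varepsilon$, and $|z-z'|\le C(1+|p|)E/\theta$ with $\theta=1-L_3|p|$. The same lemma then gives
\[
p^\intercal(b-b')+g-g'\le C(1+|p|)^2E/\theta\le C(E+E^2/\varepsilon).
\]
This proves (\ref{key}).

Suppose finally that $\sigma$ is independent of $y$ and $z$ and $L_3=0$, and write $\xi=\bar x-\bar x'$. Then $|M|\le L|\xi|$, $Q=I/\varepsilon$, $p=\xi/\varepsilon$ and $\psi_\varepsilon(\xi)=|\xi|^2/(2\varepsilon)$. So the first term in (\ref{diff}) and $|z-z'|$ are both at most $CE$. It follows that $p^\intercal(b-b')+g-g'\le C(1+|\xi|/\varepsilon)E$, which gives the improved bound. $\blacksquare$

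\subsection{The proof of Lemma \ref{le-rho}}\label{app2}

For $j\ge0$, put $a_j=\min\{1,8\cdot2^j\omega^{-1}(2^{-j})\}$ if $2^{-j}$ is in the range of $\omega$, and $a_j=1$ otherwise. The function $\omega^{-1}(y)/y=q(\omega^{-1}(y))$ is nondecreasing, so $(a_j)$ is nonincreasing. Since $d\omega/\omega\le dr/r$, condition (\ref{conv}) gives $\int_0^1q^\nu d\omega/\omega<\infty$. Hence $\sum a_j^\nu<\infty$.

Define $c_0=1$ and $c_{j+1}=\max\{a_j,\ c_j-c_j^\nu/2\}$. By induction $a_j\le c_j\le1$, and
\[
c_j/2\le c_{j+1}\le c_j,\qquad c_j-c_{j+1}\le c_j^\nu/2 .
\]
Considering the two alternatives in the maximum, we get $c_j^\nu\le4a_j^\nu+2(c_j-c_{j+1})$. Thus $\sum c_j^\nu<\infty$.

Define $\rho$ by $\rho(0)=0$, $\rho'=1$ on $[1,\infty)$, and
\[
\rho'(y)=c_{j+1}+(c_j-c_{j+1})\chi(2^{j+1}y),\qquad2^{-j-1}\le y\le2^{-j}.
\]
Then $\rho'$ is smooth and nondecreasing, $\int_0^1\rho'(y)^\nu dy/y<\infty$, and the first two inequalities in (\ref{rho}) hold. The last one follows from $y\rho'(y)\ge\rho(y)\ge(y/2)\rho'(y/2)$. For large $j$ and $2^{-j-1}\le y\le2^{-j}$,
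\[
\rho(y)\ge ya_j/8=y\,2^j\omega^{-1}(2^{-j})\ge\omega^{-1}(y).
\]
Therefore $\rho^{-1}\le\omega$ near $0$. $\blacksquare$

\end{document}
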